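\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\kl{D_{\operatorname{KL}}}
\def\Var{\operatorname{Var}}
\def\aut{\operatorname{aut}}
\def\inj{\operatorname{inj}}
\def\Ber{\operatorname{Ber}}

\title{Sharp thresholds for detecting weighted hidden subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize when the detection of a hidden subgraph has a sharp threshold. Under the null hypothesis, the edges of the complete graph on $n$ vertices carry independent weights with law $P$. Under the alternative, the weights on a uniformly random copy of an arbitrary graph $H$ have law $Q$. The signal is tuned in one of three ways: by mixing $Q$ with $P$, for any pair with $\chi^2(Q\|P)=O(\kl(Q\|P))$; by shifting a Gaussian; or by changing the density of an Erd\H{o}s--R\'enyi graph in which $H$ is planted. We prove an analogue of Friedgut's theorem. In the first two models, the optimal risk jumps from $1$ to $0$ if and only if the sum statistic has vanishing signal-to-noise ratio at the critical point. In the third, the same holds with the signed counts of all fixed subgraphs in place of the sum. For fixed $P,Q$ with finite $\chi^2$-divergence, we show that every limiting risk curve follows an explicit formula, depending only on the degrees of $H$, until it drops to zero. Finally, we show that such pairs are ranked, over all symmetric hidden structures and up to an arbitrarily small loss of signal, exactly by the function $\theta\mapsto\kl(\theta Q+(1-\theta)P\,\|\,P)$.
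\end{abstract}

\section{Introduction}

In the weighted hidden clique problem of Chatterjee, Huang, Karmakar, Vinay Kumar, Lugosi, Malhotra, Mandal, and Tarafdar \cite{source}, one observes independent weights on the edges of a complete graph. The task is to decide whether they all have law $P$, or whether those inside a random set of $k$ vertices have law $Q$. For $\chi^2(Q\|P)<\infty$, these authors give a sufficient condition for detection in terms of $\kl(Q\|P)$ and a necessary one in terms of $\chi^2(Q\|P)$. They ask whether the transition is always sharp, and which divergence governs it.

Both questions make sense for every hidden graph $H$. Elimelech and Huleihel \cite{EH} ask the first one for arbitrary subgraphs planted in $\cG(n,p)$. The answer depends on $H$: a logarithmic clique becomes detectable abruptly, while a triangle or a perfect matching does so gradually. Sharpness is usually proved by finding the threshold, with a test and a truncated second moment argument designed for the structure at hand. For monotone graph properties, Friedgut's theorem \cite{Friedgut} removes the need for this, by showing that a threshold can only be blurred for a local reason.

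We prove such a theorem for detection. The threshold is taken in the strength of the signal, with the hidden graph held fixed. The results are the following.
\begin{itemize}
\item \textbf{Sharp thresholds.} For weights with $\chi^2=O(\kl)$, and for Gaussian weights, the threshold is sharp if and only if the sum statistic has vanishing signal-to-noise ratio at the critical point. For a graph planted in $\cG(n,p)$, with no restriction on $p$, the only obstructions are signed counts of fixed subgraphs (Theorem \ref{thm:main}). A crude bound on the threshold often suffices to check the criterion.
\item \textbf{The risk below the threshold.} In these models, if the risk is bounded away from zero, then at any slightly weaker signal a statistic of bounded degree is nearly optimal (Theorem \ref{thm:local}). For fixed weights with finite $\chi^2$-divergence, we compute the limiting risk in this range for every hidden graph (Theorem \ref{thm:curve}).
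\item \textbf{The governing divergence.} Among fixed pairs with finite $\chi^2$-divergence, one pair detects every symmetric structure that another does, up to an arbitrarily small loss of signal, if and only if its function $\theta\mapsto\kl(\theta Q+(1-\theta)P\|P)$ is pointwise at least as large (Theorem \ref{thm:compare}). The two divergences of \cite{source} describe the two ends of this function.
\end{itemize}
The common tool is a dimension-free inequality. It bounds a moment of order greater than one of the likelihood ratio for one pair of distributions by the risk for another pair.

Section \ref{sec:related} discusses earlier work. Section \ref{sec:results} defines the model and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:conc} lists what remains open, and the Appendix collects auxiliary facts.

We write $v(J)$, $e(J)$ and $\aut(J)$ for the numbers of vertices, edges and automorphisms of a graph $J$. The number of injective homomorphisms from $J$ to $H$ is $\inj(J,H)$. For $f\ge0$ and real $r\ne0$, we put $\|f\|_{r,\mu}=(\int f^r d\mu)^{1/r}$. The standard normal distribution function is $\Phi$.

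\section{Related work}\label{sec:related}

Addario-Berry, Broutin, Devroye, and Lugosi \cite{ABDL} study the detection of a set from an arbitrary class in Gaussian noise, and determine the order of the threshold in many examples. Sharp thresholds are known for particular structures; see Butucea and Ingster \cite{BI} for submatrices, Arias-Castro and Verzelen \cite{AV} for dense subgraphs, and Massouli\'e, Stephan, and Towsley \cite{MST} for paths and stars. Elimelech and Huleihel \cite{EH} treat arbitrary planted subgraphs. For constant edge probabilities they locate the threshold up to constant factors in the maximum density and factors $n^{\epsilon}$ in the size and maximum degree. They also prove sharp transitions for certain families in sparse graphs. To our knowledge, no necessary and sufficient condition for sharpness was known for general $H$. For the different problem of recovery, see Hajek, Wu, and Xu \cite{HWX}, Mossel, Niles-Weed, Sohn, Sun, and Zadik \cite{MNSSZ}, and Hou and Liu \cite{HL}.

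Closest in spirit are the results that amplify weak detection to strong detection. Nagda and Raghavendra \cite{NR} prove such results for the planted clique. Nagda and Wein \cite{NW} show that, in Gaussian models, a test that beats the low-degree likelihood ratio yields a strong test at a larger signal. The Gaussian case of Theorem \ref{thm:local} is a statistical form of their principle. The idea that small subgraphs can account for the whole likelihood ratio goes back to Robinson and Wormald \cite{RW}, whose method needs a bounded second moment. Yu, Zadik, and Zhang \cite{YZZ} show that star counts are optimal among constant-degree polynomials for strong separation in dense $\cG(n,p)$. Theorem \ref{thm:curve} shows that, below the threshold for strong detection, they are asymptotically optimal among all tests.

Our main inequality is a dimension-free relative of the comparisons between two channels due to Ahlswede, G\'acs, and K\"orner \cite{AGK} and K\"orner and Marton \cite{KM}. Its induction is modeled on the tensorization of Borell's reverse hypercontractivity \cite{Borell}, which Liu, van Handel, and Verd\'u \cite{LHV} use to prove strong converses. A condition similar to $\chi^2=O(\kl)$ appears in Brennan, Bresler, and Huleihel \cite{BBH}.

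\section{Problem setting and main results}\label{sec:results}

Let $E$ be a finite set. A class $\cC$ of nonempty subsets of $E$ is \emph{symmetric} if it is a single orbit of a group of permutations of $E$. In the main example, $E$ is the edge set of $K_n$ and $\cC$ consists of the copies of a graph $H$ with $v(H)\le n$ and no isolated vertices.

Let $Q\ll P$ be distributions on $\R$, and put $\ell=dQ/dP$. Under $\P_S$, the weights $(X_e)_{e\in E}$ are independent, with law $Q$ for $e\in S$ and law $P$ otherwise. We test
\[
\P_0=P^{\otimes E}\qquad\text{vs.}\qquad \P_1=\frac1{|\cC|}\sum_{S\in\cC}\P_S .
\]
The likelihood ratio $L$ is the average over $S\in\cC$ of $L_S=\prod_{e\in S}\ell(X_e)$. The \emph{risk} of a test is the sum of its two error probabilities, and the optimal risk is
\[
R(\cC;P,Q)=\E_0\min(L,1)=1-\tfrac12\E_0|L-1| .
\]
Let $Z=|S\cap S'|$, where $S,S'$ are independent uniform elements of $\cC$. For $\theta\in[0,1]$, put $Q_\theta=(1-\theta)P+\theta Q$.

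We consider three families of weights, each indexed by a signal strength $t>0$.
\begin{itemize}
\item[(W)] \emph{General weights.} Take $P,Q$ with $0<\chi^2(Q\|P)\le\Gamma\,\kl(Q\|P)<\infty$. For $t\le\chi^2(Q\|P)$, use the pair $(P,Q_\theta)$ with $\theta^2\chi^2(Q\|P)=t$. The distributions may depend on $n$, but the constant $\Gamma$ may not.
\item[(G)] \emph{Gaussian weights.} Use $N(0,1)$ and $N(\sqrt t,1)$.
\item[(ER)] \emph{Planting in a random graph.} Use $\Ber(p)$ and the point mass at $1$, where $t=(1-p)/p$.
\end{itemize}
Family (W) includes every fixed pair $P\neq Q$ with finite $\chi^2$-divergence, which is the setting of the bounds in \cite{source}. It also includes sparse models such as $\Ber(p_n)$ against $\Ber(2p_n)$. Since $\kl\le\log(1+\chi^2)\le\sqrt{\chi^2}$, we always have $t\le\Gamma^2$ in (W).

We write $L_t$ and $R(t)$ for the likelihood ratio and the optimal risk at strength $t$. The risk is continuous and nonincreasing in $t$. A \emph{critical value} is a solution of $R(t^*)=1/2$. It always exists in (G) and (ER), and it exists in (W) when $R(\cC;P,Q)\le1/2$. A sequence of problems with critical values $t_n^*$ has a \emph{sharp threshold} if, for every $\epsilon\in(0,1)$,
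\[
R_n\big((1-\epsilon)t_n^*\big)\to1\qquad\text{and}\qquad R_n\big((1+\epsilon)t_n^*\big)\to0 .
\]
In (W), the second limit is taken along those $n$ for which $(1+\epsilon)t_n^*$ is an allowed strength.

\subsection{Sharp thresholds}

We call a sequence of strengths $t_n$ \emph{locally invisible} if
\begin{align*}
t_n\,\E Z_n&\to0 &&\text{in (W) and (G)},\\
t_n^d\,\E\binom{Z_n}{d}&\to0\quad\text{for every fixed }d\ge1 &&\text{in (ER)}.
\end{align*}
For the copies of a graph $H_n$, these conditions read, respectively,
\begin{equation}\label{eq:graphform}
\frac{t_n\,e(H_n)^2}{n^2}\to0,\qquad\qquad
\frac{t_n^{e(J)}\inj(J,H_n)^2}{n^{v(J)}}\to0\quad\text{for every fixed }J,
\end{equation}
where $J$ ranges over nonempty graphs without isolated vertices. This follows from $\E\binom Zd=\sum_{|A|=d}\P(A\subseteq S)^2$. Up to constants, the first quantity in \eqref{eq:graphform} is the squared signal-to-noise ratio of the sum $\sum_e\ell(X_e)$, or of $\sum_e X_e$ in (G). The second is that of the signed count of $J$.

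\begin{thm}\label{thm:main}
Let $\cC_n$ be symmetric classes, with weights from family (W), (G) or (ER).
\begin{itemize}
\item[(a)] Suppose that $\liminf R_n(t_n)>0$. If $t_n$ is locally invisible, then $R_n(\eta t_n)\to1$ for every $\eta\in(0,1)$. Otherwise, this holds for no $\eta\in(0,1)$.
\item[(b)] Let $t_n^*$ be critical values. The threshold is sharp if and only if $t_n^*$ is locally invisible.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:examples}
Let $\cC_n$ consist of the copies of $H_n$, and suppose that critical values exist. The threshold is sharp in each of the following cases:
\begin{itemize}
\item[(a)] family (W), if $e(H_n)=o(n)$;
\item[(b)] families (W) and (G), if $e(H_n)\,v(H_n)\log n=o(n^2)$;
\item[(c)] family (ER), if $e(H_n)/v(H_n)\to\infty$ and $v(H_n)\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$.
\end{itemize}
\end{cor}

The uniform bound $\Gamma$ cannot simply be dropped from (W). Let $H$ be a triangle, $P=\Ber(n^{-3/2})$, and $Q$ the point mass at $1$. Then $\chi^2(Q\|P)\,\E Z\to0$. Yet the risk for $(P,Q_\theta)$ is at least $(1-\theta)^3$, the probability that nothing is planted. It is at most $1-\theta^3+o(1)$, by searching for a triangle.

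\subsection{The risk below the threshold}

The next result applies whether or not the threshold is sharp.

\begin{thm}\label{thm:local}
Let $\delta,\eta,\epsilon\in(0,1)$. There are $\beta>1$ and $A,D<\infty$, depending only on $\delta,\eta,\epsilon$ and on $\Gamma$ in (W), with the following property. For every symmetric class and each of the three families, if $R(t)\ge\delta$, then
\begin{itemize}
\item[(a)] $\E_0L_{\eta t}^\beta\le A$;
\item[(b)] at strength $\eta t$, risk at most $R(\eta t)+\epsilon$ is achieved by thresholding a sum of functions, each of which depends on at most $D$ weights.
\end{itemize}
For a graph planted in $\cG(n,p)$, the statistic in (b) is a linear combination of counts of subgraphs with at most $D$ edges.
\end{thm}

Part (a) implies that the alternative is contiguous to the null. In (b), we make no claim about the cost of finding the coefficients. For fixed weights, however, both the test and its risk are explicit. Let $d_v$ denote the degrees of $H_n$. After passing to a subsequence, the limits
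\[
m_j=\lim_{n\to\infty} n^{-(j+1)/2}\sum_{v}d_v^{\,j}\ \in[0,\infty],\qquad j\ge1,
\]
exist. Define
\[
\sigma^2(t)=\frac{m_1^2}{2}\,t+\sum_{j\ge2}\frac{m_j^2}{j!}\,t^j .
\]

\begin{thm}\label{thm:curve}
Fix $P\ne Q$ with $\chi^2(Q\|P)<\infty$, and consider family (W) for the copies of arbitrary graphs $H_n$. Suppose that the limits $m_j$ exist and that $\liminf R_n(t_0)>0$. Then, for every $t<t_0$, we have $\sigma(t)<\infty$ and
\[
R_n(t)\to2\Phi\big(-\sigma(t)/2\big).
\]
For every $\epsilon>0$, this limit is attained within $\epsilon$ by a test using $O(n^2)$ arithmetic operations and evaluations of $\ell$.
\end{thm}

Pass to a further subsequence along which $R_n(t)$ converges for all rational $t$. By monotonicity, there is then a value $t_*\in[0,\chi^2(Q\|P)]$ such that
\[
R_n(t)\to\begin{cases}2\Phi(-\sigma(t)/2)&\text{if }t<t_*,\\ 0&\text{if }t>t_*.\end{cases}
\]
Thus everything about $H_n$ other than its degrees affects the limiting risk only through the position of a single jump. For instance, if $H_n$ has $(a+o(1))n$ edges and maximum degree $o(\sqrt n)$, the limit before the jump is $2\Phi(-a\sqrt{t/2})$.

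\subsection{The governing divergence}

Put $\Psi_{P,Q}(\theta)=\kl(Q_\theta\|P)$ for $\theta\in[0,1]$.

\begin{thm}\label{thm:compare}
Let $(P,Q)$ and $(P',Q')$ be fixed pairs with finite $\chi^2$-divergence, where $P'\ne Q'$.
\begin{itemize}
\item[(a)] Suppose that $\Psi_{P,Q}\ge\Psi_{P',Q'}$ on $[0,1]$. Then, for every $\eta\in(0,1)$ and all symmetric classes $\cC_n$,
\[
R(\cC_n;P',Q'_\eta)\to0\quad\Longrightarrow\quad R(\cC_n;P,Q)\to0 .
\]
\item[(b)] Otherwise, there are $\eta\in(0,1)$ and symmetric classes $\cC_n$ for which $R(\cC_n;P',Q'_\eta)\to0$ and $R(\cC_n;P,Q)\to1$.
\end{itemize}
\end{thm}

We have $\Psi_{P,Q}(1)=\kl(Q\|P)$, and $\Psi_{P,Q}(\theta)\sim\theta^2\chi^2(Q\|P)/2$ as $\theta\to0$. These functions can cross. The classical hidden clique pair has $\kl=\log2$ and $\chi^2=1$, whereas a unit Gaussian shift has $\kl=1/2$ and $\chi^2=e-1$. By (b), each of them detects a structure that is invisible to the other. Hence no single number can rank pairs of distributions for all structures.

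\section{Proofs}\label{sec:proofs}

We first prove the comparison inequality on which all the theorems rest. We write $D_\gamma$ for the R\'enyi divergence of order $\gamma$, defined in the Appendix.

\subsection{A comparison inequality}

Fix $0<\alpha<1<\beta$, and put
\[
r=1-1/\alpha<0,\qquad s=1-1/\beta\in(0,1).
\]
Call a measurable function \emph{tame} if it lies between two positive constants. Primes refer to the problem with weights $(P',Q')$.

\begin{defn}\label{def:dom}
The pair $(P,Q)$ \emph{$(\alpha,\beta)$-dominates} $(P',Q')$ if, for every tame $h$ on $\R$ and every $\kappa>1$, there is a measurable $g\colon\R\to(0,\infty)$ with
\[
\E_Pg\le\kappa\,\E_{P'}h,\qquad \|g\|_{r,P}\ge\|h\|_{s,P'},\qquad\|g\|_{r,Q}\ge\|h\|_{s,Q'} .
\]
\end{defn}

The map $h\mapsto g$ need not be linear, so no channel between the two pairs is required.

\begin{lem}\label{lem:tensor}
If $(P,Q)$ $(\alpha,\beta)$-dominates $(P',Q')$, then every symmetric class satisfies
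\[
\E_0'\big[(L')^\beta\big]\le R(\cC;P,Q)^{-(\beta-1)/(1-\alpha)} .
\]
\end{lem}

\begin{proof}
We show by induction on $|E|$ that, for every tame $h$ on $\R^E$ and all $w_S\ge0$,
\begin{equation}\label{eq:star}
\sum_{S\subseteq E}w_S\|h\|_{s,\P'_S}^r\ \ge\ \Big\|\sum_{S\subseteq E} w_SL_S\Big\|_{\alpha,\P_0}\,(\E_0'h)^r .
\end{equation}
For $E=\emptyset$ this is an equality. Otherwise, single out one coordinate and write $h=h(x,y)$, where $y$ denotes the other coordinates. Write $S=(z,T)$ accordingly, with $z\in\{0,1\}$. Put $(\mu_0,\mu_1)=(P,Q)$ and $(\mu_0',\mu_1')=(P',Q')$.

Fix $\kappa>1$. Since $h$ is tame, the $y$-space splits into finitely many measurable cells, on each of which the three numbers $\E_{P'}h(\cdot,y)$, $\|h(\cdot,y)\|_{s,P'}$ and $\|h(\cdot,y)\|_{s,Q'}$ vary by a factor of at most $\kappa$. Apply Definition \ref{def:dom} at one point of each cell, and multiply the resulting function by $\kappa$. This gives a measurable $g(x,y)$, tame in $y$ for each $x$, with
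\[
\E_Pg(\cdot,y)\le\kappa^3\,\E_{P'}h(\cdot,y),\qquad
\|g(\cdot,y)\|_{r,\mu_z}\ge\|h(\cdot,y)\|_{s,\mu_z'}\quad(z=0,1).
\]
Let $G_T(x)=\|g(x,\cdot)\|_{s,\P_T'}$. The reverse Minkowski inequality, with exponent $r/s<0$, gives
\[
\|G_T\|_{r,\mu_z}^s=\big\|\E_{y\sim\P'_T}\,g(\cdot,y)^s\big\|_{r/s,\mu_z}
\ge\E_{y\sim\P_T'}\|g(\cdot,y)\|_{r,\mu_z}^s\ge\|h\|^s_{s,\P'_{(z,T)}} .
\]
Since $r<0$, this says that $\|h\|^r_{s,\P'_{(z,T)}}\ge\E_{\mu_z}G_T^r$. The left side of \eqref{eq:star} is therefore at least
\[
\E_{x\sim P}\sum_T\big(w_{(0,T)}+w_{(1,T)}\ell(x)\big)G_T(x)^r\ \ge\ \E_P\big[V\bar g^{\,r}\big].
\]
Here we applied the induction hypothesis for each $x$, with
\[
V(x)=\Big\|\sum_T\big(w_{(0,T)}+w_{(1,T)}\ell(x)\big)L_T\Big\|_{\alpha,\P_0},\qquad\bar g(x)=\E_0'g(x,\cdot).
\]
As $r\alpha=\alpha-1$, H\"older's inequality gives $\E_PV^\alpha\le(\E_P[V\bar g^{\,r}])^\alpha(\E_P\bar g)^{1-\alpha}$. Hence
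\[
\E_P[V\bar g^{\,r}]\ge\|V\|_{\alpha,P}(\E_P\bar g)^r\ge\Big\|\sum_Sw_SL_S\Big\|_{\alpha,\P_0}(\kappa^3\,\E_0'h)^r .
\]
Letting $\kappa\downarrow1$ proves \eqref{eq:star}.

Now let $w$ be uniform on $\cC$, and take $h=(\min(L',M)+\zeta)^\beta$ with $M,\zeta>0$. Put $A_M=\E_0'\min(L',M)^\beta$. The function $h$ is invariant under the group, so $\|h\|_{s,\P_S'}$ is the same for all $S\in\cC$. Since $\beta s=\beta-1$,
\[
\|h\|_{s,\P_S'}^s=\E_0'[L'h^s]\ge A_M\qquad(S\in\cC).
\]
Letting $\zeta\downarrow0$ in \eqref{eq:star}, we get $A_M^{r/s}\ge\|L\|_{\alpha,\P_0}A_M^r$, that is,
\[
A_M\le(\E_0L^\alpha)^{-(\beta-1)/(1-\alpha)} .
\]
To finish, use $\min(L,1)\le L^\alpha$ and let $M\to\infty$.
\end{proof}

\begin{lem}\label{lem:criterion}
If $D_\alpha(Q_\theta\|P)\ge D_\beta(Q_\theta'\|P')$ for all $\theta\in[0,1]$, then $(P,Q)$ $(\alpha,\beta)$-dominates $(P',Q')$.
\end{lem}

\begin{proof}
Normalize $\E_{P'}h=1$, and put $a=\|h\|_{s,P'}$ and $b=\|h\|_{s,Q'}$. The power mean inequality and H\"older's inequality give, for every $\theta$,
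\begin{equation}\label{eq:means}
\big((1-\theta)a^r+\theta b^r\big)^{1/r}\le\big((1-\theta)a^s+\theta b^s\big)^{1/s}=\|h\|_{s,Q_\theta'}\le e^{D_\beta(Q'_\theta\|P')}\le e^{D_\alpha(Q_\theta\|P)} .
\end{equation}
Let $\mathcal K\subset\R^2$ be the set of points that are coordinatewise at least $(\E_Pg^r,\E_Qg^r)$ for some $g>0$ with $\E_Pg\le1$. It is nonempty, convex and upward closed. If $(a^r,b^r)$ were outside its closure, a separating line would give $\theta\in[0,1]$ with
\[
(1-\theta)a^r+\theta b^r<\inf_g\E_{Q_\theta}g^r\le e^{rD_\alpha(Q_\theta\|P)} .
\]
For the last inequality, take $g$ proportional to $(1-\theta+\theta\ell+\zeta)^\alpha$ and let $\zeta\downarrow0$. This contradicts \eqref{eq:means}. So there is a $g$ with $\E_Pg\le1$, $\|g\|_{r,P}\ge a/\kappa$ and $\|g\|_{r,Q}\ge b/\kappa$. The function $\kappa g$ is as required.
\end{proof}

\begin{prop}\label{prop:moments}
In each of the three families, the following hold for all symmetric classes and all strengths $t$. The constants may depend on $\Gamma$ in (W).
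\begin{itemize}
\item[(a)] For each $\eta\in(0,1)$ there are $\beta>1$ and $C_\eta$ such that $\E_0L_{\eta t}^\beta\le R(t)^{-C_\eta}$.
\item[(b)] There are $c\in(0,1)$ and $C$ such that $\E_0L_{ct}^2\le R(t)^{-C}$.
\end{itemize}
\end{prop}

\begin{proof}
By Lemma \ref{lem:tensor}, it suffices to verify domination.

\emph{Family (W).} Write $\chi^2=\chi^2(Q\|P)$ and $\Psi=\Psi_{P,Q}$. By Lemma \ref{lem:renyi}, $\Psi(\theta)\ge\theta^2\chi^2/(2\Gamma)$, and convexity gives $\Psi(\sqrt\eta\,\theta)\le\sqrt\eta\,\Psi(\theta)$. The same lemma then yields
\[
D_{1-\epsilon}(Q_\theta\|P)-D_{1+\epsilon}(Q_{\sqrt\eta\,\theta}\|P)\ge\theta^2\chi^2\Big(\frac{1-\sqrt\eta}{2\Gamma}-12\epsilon\Big)=0
\]
for $\epsilon=(1-\sqrt\eta)/(24\Gamma)$. Similarly, for $\epsilon=1/(20\Gamma)$ and $c=1/(4\Gamma)$,
\[
D_{1-\epsilon}(Q_\theta\|P)\ge c\,\theta^2\chi^2\ge D_2(Q_{\sqrt c\,\theta}\|P).
\]
These bounds hold for all $\theta\in[0,1]$. Since $(Q_\theta)_{\theta'}=Q_{\theta\theta'}$, Lemma \ref{lem:criterion} applies at every strength.

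For the other two families, we show that strength $t$ $(\alpha,\beta)$-dominates strength $t'$ whenever $\beta t'\le\alpha t$. Then (a) follows with $\alpha=1/\beta=\sqrt\eta$, and (b) with $\alpha=1/2$, $\beta=2$ and $c=1/4$.

\emph{Family (G).} Take $g=U_\rho h$, where $U_\rho$ is the Ornstein--Uhlenbeck operator and $\rho^2=t'/t\le(1-s)/(1-r)$. The mean is preserved. The two norm inequalities are Borell's inequality \eqref{eq:borell}, applied to $h$ and to $h(\sqrt{t'}+\cdot)$.

\emph{Family (ER).} Normalize $\E_{P'}h=1$ and put $b=h(1)<1+t'$. If $b\le1$, take $g=1$. Otherwise, let $g(1)=b$ and $g(0)=(1+t-b)/t$, so that $\E_Pg=1$. The inequality under $Q$ is then an equality. Note that $h$ is given by the same formula with $t'$ in place of $t$.

Put $N_{\gamma,t}(b)=\log\|g\|_{1-1/\gamma,P}$. It remains to show that $N_{\alpha,t}(b)\ge N_{\beta,t'}(b)$. Both sides vanish at $b=1$. With $u=1-1/b$, we have $g(0)/b=1-(1+1/t)u$, and differentiation gives
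\[
\frac{d}{db}N_{\gamma,t}(b)=-\frac{\omega_{\gamma,t}}{1-b\,\omega_{\gamma,t}},\qquad
\omega_{\gamma,t}=\frac{1-\big(1-(1+1/t)u\big)^{1/\gamma}}{1+t},
\]
where $1-b\,\omega_{\gamma,t}>0$. Since $1/\alpha>1>1/\beta$, Bernoulli's inequality yields
\[
\omega_{\alpha,t}\le\frac u{\alpha t}\le\frac u{\beta t'}\le\omega_{\beta,t'} .
\]
The derivatives are therefore ordered as required on $(1,1+t')$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textit{Part (a).} Suppose that $R_n(\eta t_n)\to1$ for some $\eta$. Proposition \ref{prop:moments}(b) gives $\E_0L_{c\eta t_n}^2\to1$. Expand \eqref{eq:second} in powers of the strength. All terms are nonnegative, so each nonconstant term tends to zero. Hence $t_n$ is locally invisible.

Conversely, suppose that $t_n$ is locally invisible and that $R_n(t_n)\ge\delta>0$. We first show that
\begin{equation}\label{eq:start}
\E_0L_{ct_n/2}^2\to1 .
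\end{equation}
By Proposition \ref{prop:moments}(b), $\E_0L_{ct_n}^2\le\delta^{-C}$. In (ER), each term $(ct_n/2)^d\E\binom{Z_n}d$ with $d\ge1$ tends to zero and is at most $2^{-d}\delta^{-C}$. So \eqref{eq:start} follows by dominated convergence.

In (W), $t_nZ_n\to0$ in probability, so $(1+ct_n/2)^{Z_n}\to1$ in probability. Since $t_n$ is bounded, there is a fixed $q>1$ with $(1+ct_n/2)^q\le1+ct_n$. These variables thus have bounded $q$th moments, and \eqref{eq:start} follows. In (G), the same argument applies to $e^{ct_nZ_n/2}$ with $q=2$.

It follows that $R_n(ct_n/2)\to1$. We must carry this conclusion to strengths at which the second moment may diverge. Fix $\eta_0\in(0,1)$ and write $L=L_{\eta_0t_n}$. By Proposition \ref{prop:moments}(a), $\E_0L^\beta\le A$ for constants $\beta>1$ and $A$. Let
\[
I=\{u\in(0,1):R_n(u\eta_0t_n)\to1\}.
\]
This set is nonempty and closed downwards. Fix $\gamma\in(1/\beta,1)$. We claim that $u\in I$ implies $u^\gamma\in I$. Iterating the claim gives $I=(0,1)$, which proves (a) because $\eta_0$ is arbitrary.

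We use the noise operators $T_u$ of Appendix \ref{app:noise}. For fixed $M\ge1$, let $f=\min(L,M)$. Then
\[
\E_0(L-f)\le AM^{1-\beta},\qquad\Var_0(f)\le M .
\]
If $u\in I$, then $T_uL\to1$ in probability. Since $0\le T_uf\le\min(T_uL,M)$, bounded convergence gives $\E_0(T_uf)^2\le1+o(1)$. Therefore
\[
\Var_0(T_uf)\le1-(\E_0f)^2+o(1)\le2AM^{1-\beta}+o(1).
\]
H\"older's inequality, applied to the series \eqref{eq:spectrum}, gives
\[
\Var_0(T_{u^\gamma}f)\le\Var_0(T_uf)^\gamma\Var_0(f)^{1-\gamma}\le(2A)^\gamma M^{1-\beta\gamma}+o(1).
\]
Consequently,
\[
\limsup_{n\to\infty}\E_0|T_{u^\gamma}L-1|\le2AM^{1-\beta}+\big((2A)^\gamma M^{1-\beta\gamma}\big)^{1/2}.
\]
Since $\beta\gamma>1$, the right side tends to zero as $M\to\infty$. This proves the claim.

\textit{Part (b).} If the threshold is sharp, then $R_n(t_n^*/2)\to1$, so $t_n^*$ is locally invisible by (a). Conversely, let $t_n^*$ be locally invisible. Then (a) gives $R_n((1-\epsilon)t_n^*)\to1$. The sequence $(1+\epsilon)t_n^*$ is also locally invisible. If its risk were bounded away from zero along a subsequence, (a) would give $R_n(t_n^*)\to1$ along that subsequence. This contradicts $R_n(t_n^*)=1/2$.
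\end{proof}

\subsection{Proof of Corollary \ref{cor:examples}}

\begin{proof}
Case (a) follows from \eqref{eq:graphform} and $t_n^*\le\Gamma^2$. For the other cases, note that $\P(S=S')\ge n^{-v(H_n)}$. Proposition \ref{prop:moments}(b) and \eqref{eq:second} give
\[
(1+ct_n^*)^{e(H_n)}\le2^Cn^{v(H_n)},
\]
with $\exp(ct_n^*)$ in place of $1+ct_n^*$ in (G). In case (b), this yields $t_n^*=O(v(H_n)\log n/e(H_n))$, where we use that $t_n^*$ is bounded in (W). The first condition in \eqref{eq:graphform} follows. In case (c), it yields $t_n^*\le n^{o(1)}$. Since $\inj(J,H_n)^2n^{-v(J)}\le n^{-2\epsilon v(J)}$, the second condition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
Part (a) is Proposition \ref{prop:moments}(a). For (b), apply that proposition at strength $\sqrt\eta\,t$ to obtain $\E_0L_{\sqrt\eta\,t}^{\beta_1}\le A_1$ with $\beta_1>1$. Let $f=\min(L_{\sqrt\eta\,t},M)$, with components $f_d$ as in Appendix \ref{app:noise}. Put $F=T_{\sqrt\eta}\sum_{d\le D}f_d$. Then
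\[
\E_0|L_{\eta t}-F|\le A_1M^{1-\beta_1}+\eta^{D/4}\sqrt M .
\]
Choose $M$, and then $D$, so that this is at most $\epsilon$. The excess risk of the test $\{F>1\}$ is the $\P_0$-integral of $|L_{\eta t}-1|$ over the event that it disagrees with the test $\{L_{\eta t}>1\}$. On that event, $|L_{\eta t}-1|\le|L_{\eta t}-F|$, which proves (b).

For a graph planted in $\cG(n,p)$, the function $F$ is a polynomial of degree at most $D$ that is invariant under relabeling the vertices. It is therefore a constant plus a linear combination of subgraph counts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve}}

\begin{proof}
Write $H=H_n$ and $\psi=(\ell-1)/\sqrt{\chi^2(Q\|P)}$. Then $L_t=\cL_n(\sqrt t)$, where $\cL_n$ is the random polynomial
\begin{equation}\label{eq:expansion}
\cL_n(z)=\frac1{|\cC_n|}\sum_{S\in\cC_n}\prod_{e\in S}\big(1+z\psi(X_e)\big)=1+\sum_Jz^{e(J)}\,\frac{b_JW_J}{\aut(J)} .
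\end{equation}
The last sum runs over unlabeled nonempty graphs without isolated vertices, the statistics $W_J$ are defined in Appendix \ref{app:counts}, and
\[
b_J=\frac{n^{v(J)/2}\inj(J,H)}{n(n-1)\cdots(n-v(J)+1)}=(1+o(1))\frac{\inj(J,H)}{n^{v(J)/2}}\quad\text{for fixed }J.
\]
We identify the limit of $\cL_n$ near zero and then continue it analytically.

\emph{Step 1: only stars survive.} Put $u=ct_0$. By Proposition \ref{prop:moments}(b), $\E_0L_u^2=\E(1+u)^{Z_n}=O(1)$. The $W_J$ are orthogonal, so
\begin{equation}\label{eq:injbound}
\inj(J,H)=O(n^{v(J)/2})\qquad\text{for each fixed }J .
\end{equation}
Applying this to the stars $K_{1,j}$ shows that $e(H)=O(n)$ and that the maximum degree $\Delta$ of $H$ is at most $n^{1/2+o(1)}$. Writing $d_v^{\,j}$ in terms of falling factorials also gives $b_{K_{1,j}}\to m_j<\infty$.

Every subgraph $F$ of $H$ satisfies $\E(1+u)^{Z_n}\ge(1+u)^{e(F)}n^{-v(F)}$, since two random embeddings of $H$ agree on $F$ with probability at least $n^{-v(F)}$. Hence $e(F)=O(v(F)\log n)$, uniformly in $F$. Repeatedly deleting a vertex of minimum degree gives an orientation of $H$ with all out-degrees $O(\log n)$.

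Let $J$ be connected and not a star. It has an edge $xy$ both of whose endpoints have degree at least two. Consider the embeddings of $J$ in $H$ in which this edge is oriented from $x$ to $y$; the opposite case is symmetric. Let $w\ne y$ be another neighbor of $x$. There are $O(n)$ choices for the image of $(w,x)$, and then $O(\log n)$ for that of $y$. By connectivity, each remaining vertex has at most $\Delta$ choices. Thus $\inj(J,H)\le n^{(v(J)-1)/2+o(1)}$, and $b_J\to0$.

If $J$ has components $J_1,\dots,J_k$, then $\prod_i\inj(J_i,H)-\inj(J,H)$ counts tuples of overlapping embeddings. The union of such a tuple has fewer than $v(J)$ vertices, so by \eqref{eq:injbound} there are $O(n^{(v(J)-1)/2})$ tuples. Hence $b_J=\prod_ib_{J_i}+o(1)$.

\emph{Step 2: the Taylor coefficients.} Let $a_j=\aut(K_{1,j})$, so that $a_1=2$ and $a_j=j!$ for $j\ge2$. Put
\[
\nu_j=m_j/\sqrt{a_j},\qquad\xi_{j,n}=W_{K_{1,j}}/\sqrt{a_j}.
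\]
Then $\sigma^2(t)=\sum_j\nu_j^2t^j$, and orthogonality gives $\sigma^2(u)\le\liminf\E_0L_u^2<\infty$.

By Lemma \ref{lem:clt}, the $\xi_{j,n}$ converge jointly to independent standard normal variables $\xi_j$. A forest with $k_j$ copies of $K_{1,j}$ for each $j$ has $\prod_ja_j^{k_j}k_j!$ automorphisms. So Step 1 and Lemma \ref{lem:clt} show that the Taylor coefficients of \eqref{eq:expansion} converge, jointly with the $\xi_{j,n}$, to those of the formal series
\begin{equation}\label{eq:limit}
\prod_{j\ge1}\sum_{k\ge0}\frac{(\nu_jz^j)^k}{k!}\mathrm{He}_k(\xi_j)=\exp\Big(\sum_{j\ge1}\nu_j\xi_jz^j-\frac12\sum_{j\ge1}\nu_j^2z^{2j}\Big).
\end{equation}

\emph{Step 3: continuation.} Fix $t<t_1<t_0$. By Proposition \ref{prop:moments}(a), $\E_0L_{t_1}^\beta\le A$ for some $\beta>1$ and all large $n$. Let $\Sigma_\beta$ be the sector in Stein's theorem (Appendix \ref{app:noise}), and set
\[
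\Omega=\{\sqrt{t_1}\,e^{-w}:w\in\Sigma_\beta\}\cup\{0\}.
\]
This is a connected open subset of $\{|z|<\sqrt{t_1}\}$ containing $[0,\sqrt{t_1})$. It contains a neighborhood of $0$ because $\Sigma_\beta$ contains every $w$ with $|\operatorname{Im}w|\le\pi$ and large real part. Stein's theorem gives $\E_0|\cL_n(z)|^\beta\le A$ for all $z\in\Omega$.

By the mean value property and Montel's theorem, the $\cL_n$ are tight as random analytic functions on $\Omega$. Let $(\Lambda,(\xi_j))$ be any subsequential limit in law of $(\cL_n,(\xi_{j,n}))$. By Fatou's lemma, $\E|\Lambda(z)|^\beta\le A$ on $\Omega$. By Step 2, the Taylor series of $\Lambda$ at zero is \eqref{eq:limit}. As $\sigma^2(u)<\infty$, the function $\Lambda$ equals \eqref{eq:limit} on a fixed disc around zero.

For $y\in\R^D$, put $Y=\exp(\sum_{j\le D}y_j\xi_j-|y|^2/2)$. The function $z\mapsto\E[\Lambda(z)Y]$ is analytic on $\Omega$. It equals $\exp(\sum_{j\le D}y_j\nu_jz^j)$ for small real $z$, and hence on all of $\Omega$. For $z\in[0,\sqrt{t_1})$, H\"older's inequality gives
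\[
\sum_{j\le D}y_j\nu_jz^j\le\frac{\log A}\beta+\frac{|y|^2}{2(\beta-1)} .
\]
Take $y_j=(\beta-1)\nu_jz^j$ and let $D\to\infty$. We find that $\sigma^2(z^2)\le2\log A/(\beta(\beta-1))$.

The right side of \eqref{eq:limit} is therefore almost surely analytic on $\{|z|<\sqrt{t_1}\}$, and it agrees with $\Lambda$ throughout $\Omega$. In particular, $\log L_t$ converges in law to $N(-\sigma^2(t)/2,\sigma^2(t))$ under the null. Hence
\[
R_n(t)=\E_0\min(L_t,1)\to2\Phi(-\sigma(t)/2).
\]

\emph{Step 4: the test.} If $\sigma(t)=0$, a constant test suffices. Otherwise, take $D$ large and put $\sigma_D^2=\sum_{j\le D}\nu_j^2t^j>0$. Reject the null when
\[
\sum_{j\le D}\nu_jt^{j/2}\xi_{j,n}>\sigma_D^2/2 .
\]
By the joint convergence and the uniform integrability of $L_t$, both error probabilities tend to $\Phi(-\sigma_D/2)$. Finally, $W_{K_{1,j}}$ is a multiple of the sum over vertices $v$ of the $j$th elementary symmetric polynomial in $(\psi(X_{vw}))_{w\ne v}$. These can be computed for all $j\le D$ in $O(Dn^2)$ operations.
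\end{proof}

\subsection{Proof of Theorem \ref{thm:compare}}

\begin{proof}
Write $\Psi,\Psi'$ for the two functions and $\lambda,\lambda'$ for the two $\chi^2$-divergences.

\textit{Part (a).} By Lemma \ref{lem:renyi} and convexity,
\begin{align*}
D_{1-\epsilon}(Q_\theta\|P)-D_{1+\epsilon}(Q'_{\eta\theta}\|P')
&\ge\Psi(\theta)-\eta\Psi'(\theta)-7\epsilon\theta^2(\lambda+\lambda')\\
&\ge\theta^2\Big(\frac{(1-\eta)\Psi'(1)}2-7\epsilon(\lambda+\lambda')\Big).
\end{align*}
For a small fixed $\epsilon$, this is nonnegative for all $\theta$. Suppose that $R(\cC_n;P,Q)$ is bounded away from zero along a subsequence. By Lemmas \ref{lem:criterion} and \ref{lem:tensor}, the likelihood ratio for $(P',Q'_\eta)$ is bounded in $L^{1+\epsilon}$ along it. By H\"older's inequality, every test with vanishing Type I error then has vanishing power. So $R(\cC_n;P',Q_\eta')$ does not tend to zero.

\textit{Part (b).} By continuity, there are a rational $\theta\in(0,1)$, an $\eta\in(0,1)$, and numbers $\rho_1,\rho,\rho_2$ with
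\[
\Psi(\theta)<\rho_1<\rho<\rho_2<\Psi'(\eta\theta).
\]
Let $m\to\infty$ with $\theta m$ an integer. Let $E$ consist of $M=\lceil e^{\rho m}\rceil$ disjoint blocks of size $m$. The class of all $\theta m$-subsets of single blocks is symmetric. Write $\ell_\theta=1-\theta+\theta\ell$.

For $(P',Q'_\eta)$, reject if $\prod_{e\in B}\ell'_{\eta\theta}(X_e)>e^{\rho_2m}$ for some block $B$. The Type I error is at most $Me^{-\rho_2m}\to0$. On the planted block, $m^{-1}\sum_e\log\ell'_{\eta\theta}(X_e)\to\Psi'(\eta\theta)$ in probability, by the law of large numbers. Hence the risk tends to zero.

For $(P,Q)$, we have $L=M^{-1}\sum_BL^{(B)}$, where $L^{(B)}$ is the likelihood ratio for planting in the block $B$. These variables are i.i.d.\ under the null. A $\operatorname{Bin}(m,\theta)$ variable equals $\theta m$ with probability at least $1/(m+1)$, so
\[
L^{(B)}\le(m+1)\prod_{e\in B}\ell_\theta(X_e).
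\]
When $B$ is the planted block, the law of large numbers gives $L^{(B)}\le e^{\rho_1m}$ with probability tending to one. Under the null, $L^{(B)}\mathbf 1\{L^{(B)}\le e^{\rho_1m}\}$ thus has mean $1-o(1)$ and variance at most $e^{\rho_1m}=o(M)$. The average of these truncated variables tends to $1$ in probability and is at most $L$. Hence $\E_0\min(L,1)\to1$.
\end{proof}

\section{Conclusions and future work}\label{sec:conc}

For symmetric hidden structures and the three families considered here, a detection threshold can be blurred only by a statistic of bounded degree. For general and Gaussian weights, a single linear statistic decides whether this happens. Three questions remain.
\begin{enumerate}
\item We do not give a formula for the location of the threshold. For which graphs does it depend on the weights only through $\Psi_{P,Q}(1)=\kl(Q\|P)$?
\item Our results do not cover, for example, $\Ber(p)$ against $\Ber(q)$ with $p\ll q\ll1$, or pairs with infinite $\chi^2$-divergence. There, a few planted weights can carry much of the evidence. What is the criterion for sharpness in such cases?
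\item Theorem \ref{thm:local} shows that small subgraph counts determine the risk below the threshold in $\cG(n,p)$ for every $p$. An explicit formula like that of Theorem \ref{thm:curve} is still missing when $p\to0$.
\end{enumerate}

\appendix
\section{Appendix}

\subsection{The second moment}
Independence gives $\E_0L_SL_{S'}=(\E_P\ell^2)^{|S\cap S'|}$. Therefore
\begin{equation}\label{eq:second}
\E_0L_t^2=\E(1+t)^Z\ \text{ in (W) and (ER)},\qquad\E_0L_t^2=\E e^{tZ}\ \text{ in (G)}.
\end{equation}

\subsection{Divergences of order close to one}
For $\gamma>0$ with $\gamma\ne1$, the R\'enyi divergence is $D_\gamma(Q\|P)=(\gamma-1)^{-1}\log\E_P\ell^\gamma$.

\begin{lem}\label{lem:renyi}
Let $\chi^2=\chi^2(Q\|P)<\infty$ and $\Psi=\Psi_{P,Q}$. For $\theta\in[0,1]$ and $0<\epsilon\le1/2$,
\begin{gather*}
\tfrac12\theta^2\Psi(1)\le\Psi(\theta)\le\theta^2\chi^2,\\
D_{1-\epsilon}(Q_\theta\|P)\ge\Psi(\theta)-5\epsilon\theta^2\chi^2,\qquad
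D_{1+\epsilon}(Q_\theta\|P)\le\Psi(\theta)+7\epsilon\theta^2\chi^2 .
\end{gather*}
\end{lem}

\begin{proof}
For $x\ge-1$, let $k_\gamma(x)=\int_0^1(1-u)(1+ux)^{\gamma-2}du$. Put
\[
I_\gamma=\theta^2\,\E_P\big[(\ell-1)^2k_\gamma(\theta(\ell-1))\big].
\]
By Taylor's formula, $I_1=\Psi(\theta)$ and $\E_P(1-\theta+\theta\ell)^\gamma=1+\gamma(\gamma-1)I_\gamma$. The function $k_1$ is decreasing, with $k_1(-1)=1$ and $k_1(0)=1/2$. So $k_1(x)/2\le k_1(\theta x)\le1$, which proves the first line.

For $\gamma\in[1/2,3/2]$ we have $|\partial_\gamma k_\gamma(x)|\le4$. If $x\ge0$, this follows from $y^{-1/2}\log y\le1$ for $y\ge1$. If $x<0$, it follows from $1+ux\ge1-u$ and $\int_0^1v^{-1/2}|\log v|\,dv=4$. Hence $|I_{1\pm\epsilon}-\Psi(\theta)|\le4\epsilon\theta^2\chi^2$. Finally, $\log(1+y)\le y$ gives $D_{1-\epsilon}\ge(1-\epsilon)I_{1-\epsilon}$ and $D_{1+\epsilon}\le(1+\epsilon)I_{1+\epsilon}$. The second line follows.
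\end{proof}

\subsection{Noise operators}\label{app:noise}
For $u\in(0,1]$, define $T_uf(y)=\E f(X)$, where $X$ is obtained from $y$ by independent changes of the coordinates.
\begin{itemize}
\item In (W), keep $y_e$ with probability $\sqrt u$, and otherwise resample it from $P$.
\item In (G), put $X_e=\sqrt u\,y_e+\sqrt{1-u}\,\xi_e$ with $\xi_e$ standard normal.
\item In (ER), keep each one with probability $(1+ut)/(1+t)$, and otherwise replace it by zero.
\end{itemize}
If $y$ has the null law at strength $ut$, then $X$ has the null law at strength $t$. So $T_u$ is positive, fixes constants, preserves means and contracts $L^1$. A computation in one coordinate gives $T_uL_t=L_{ut}$. In particular, the risk is monotone.

For $f\in L^2$, let $f=\sum_df_d$ be its decomposition by degree: the Hoeffding decomposition in (W) and (ER), and the Hermite decomposition in (G). The functions $T_uf_d$ are orthogonal, and each is a sum of functions of at most $d$ weights. Moreover, $\E_0(T_uf_d)^2=u^d\,\E_0f_d^2$. In (ER), this holds because $T_u$ maps the normalized centered coordinate at strength $t$ to $\sqrt u$ times the one at strength $ut$. Thus
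\begin{equation}\label{eq:spectrum}
\Var_0(T_uf)=\sum_{d\ge1}u^d\,\E_0f_d^2 .
\end{equation}

We use two classical theorems. Let $U_\rho h(x)=\E h(\rho x+\sqrt{1-\rho^2}\,\xi)$. Borell \cite{Borell} proved that, for positive $h$ and the standard Gaussian measure,
\begin{equation}\label{eq:borell}
\|U_\rho h\|_r\ge\|h\|_s\qquad\text{if }r<s<1\text{ and }\rho^2\le\frac{1-s}{1-r}.
\end{equation}
By Stein \cite[Chapter III, Theorem 1 and its proof]{Stein}, for $1<\beta<\infty$ every symmetric Markov semigroup extends to an analytic family of contractions of $L^\beta$ on the sector
\[
\Sigma_\beta=\big\{w\ne0:|\arg w|<\tfrac\pi2(1-|2/\beta-1|)\big\}.
\]
We apply this to $w\mapsto T_{e^{-2w}}$ in (W), which maps $\cL_n(z)$ to $\cL_n(ze^{-w})$.

\subsection{Subgraph statistics}\label{app:counts}
Fix $P$ and a function $\psi$ with $\E_P\psi=0$ and $\E_P\psi^2=1$. For a graph $J$ without isolated vertices, let
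\[
W_J=n^{-v(J)/2}\sum_{\phi}\ \prod_{xy\in J}\psi(X_{\phi(x)\phi(y)}),
\]
where $\phi$ ranges over the injections of the vertices of $J$ into $\{1,\dots,n\}$. Under $\P_0$, non-isomorphic graphs give orthogonal statistics, and $\E_0W_J^2\to\aut(J)$. The following is a case of the limit theorem of Janson and Nowicki \cite{JN}; see also \cite[Chapter 11]{Janson}. Here $\mathrm{He}_k$ is the $k$th monic Hermite polynomial.

\begin{lem}\label{lem:clt}
Let $\xi_F$ be independent standard normal variables indexed by the connected graphs $F$. Suppose that $J$ has $k_F(J)$ components isomorphic to $F$. Under $\P_0$, jointly for any finite set of graphs $J$,
\[
W_J\ \xrightarrow{\ d\ }\ \prod_F\aut(F)^{k_F(J)/2}\,\mathrm{He}_{k_F(J)}(\xi_F).
\]
\end{lem}

\begin{proof}
We recall the argument. Let $\psi$ be bounded, and expand $\E_0\prod_iW_{J_i}$. A nonzero term covers each of its edges, and hence each of its vertices, at least twice. Only the terms covering every vertex exactly twice survive in the limit. In these, the components are matched in isomorphic pairs that come from different factors, and a pair of type $F$ can be identified in $\aut(F)$ ways. This is Wick's formula for the claimed limits. It gives joint normality for connected graphs. It also shows that each $W_J$ differs by $o(1)$ in $L^2$ from the stated polynomial in the connected statistics. A general $\psi$ is handled by approximation, since by orthogonality $W_J$ depends continuously in $L^2$ on the centered function $\psi$, uniformly in $n$.
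\end{proof}

\end{document}
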